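**VANISHING DISCOUNT IN PARTIALLY OBSERVED DYNAMIC PROGRAMMING ON EUCLIDEAN SPACES**

Claude

*Autonomous unpublished manuscript*

Nowak [7] obtained ε-optimal policies for a problem with Euclidean actions, an observed state and a fixed discount factor. He also showed that continuous transition densities secure his continuity assumption. Here we determine what densities give when the discount factor tends to 1 and the state is hidden.

Rewards are bounded and Borel, and the controller sees signals whose law depends only on the current state. We call a model *regular* at a given initial distribution if the normalized discounted and $n$-stage optimal rewards have a common limit, and a deterministic policy secures this limit, up to any ε, as the expected lower limit of its average rewards. Models with finitely many states, actions and signals are regular by the work of Rosenberg, Solan and Vieille [9] and Venel and Ziliotto [11].

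Our main result concerns the systems $s_{t+1}=F(s_t,a_t)+\xi_t$ in $R^d$, where the $\xi_t$ are independent with a given law $\eta$. *All such systems with bounded Borel $F$ are regular if and only if $\eta$ is absolutely continuous or its absolutely continuous part overlaps each of its own translates* (Theorem 5.1). For compactly supported noise, the condition is exactly that the noise has a density.

Sufficiency rests on two theorems for arbitrary standard Borel spaces. A model is regular if its transition laws are tight in total variation, on time average and uniformly over policies (Theorem 4.1). It is also regular if they satisfy Dobrushin's condition (Theorem 4.2). Neither theorem requires continuity, a compact action set, or a further condition on the signals. The Appendix shows that the setwise continuity assumed in [7] does not imply regularity, even on compact spaces.

**1. Notation and definitions.** An *SB-space* is a non-empty Borel subset of a Polish space. We write $P(X)$ for the set of probability measures on $X$, $\delta_x$ for the unit mass at $x$, and $N$ for the set of positive integers. For $\mu,\nu\in P(X)$ and a finite set $\Lambda\subset P(X)$ put

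$$\|\mu-\nu\|:=\sup_B|\mu(B)-\nu(B)|,\qquad \operatorname{dist}(\mu,\Lambda):=\min_{\nu\in\Lambda}\|\mu-\nu\|.$$

We use the following standard facts about SB-spaces (see [5] for kernels and disintegration).

(K1) Conditional distributions exist, and can be chosen measurably in a parameter. Every transition probability is realized by a Borel function of its argument and an independent uniform variable.

(K2) Let $\mu,\nu\in P(X)$, and let $\Pi\colon X\to X'$ be Borel. There is a coupling $(x,x')$ of $\mu$ and $\nu$ with $\Pr(\Pi x\ne\Pi x')=\|\Pi\mu-\Pi\nu\|$. It can be chosen measurably in $(\mu,\nu)$: couple the images maximally and then apply (K1).

(K3) Suppose that $\mu(B)\leqslant C\nu(B)+e$ for all Borel $B$. Then $\int\psi\,d\mu\leqslant C\int\psi\,d\nu+e$ for every Borel $\psi$ with values in $[0,1]$. Hence the inequality persists when one transition probability is applied to both measures. Moreover, $\mu\wedge C\nu$ has mass at least $1-e$.

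For the examples we fix a sequence $c_t$, $t\in N$. If $k!\leqslant t<(k+1)!$, put $c_t:=1$ for even $k$ and $c_t:=0$ for odd $k$. Each of the means

$$\frac1n\sum_{t\leqslant n}c_t\quad(n\to\infty),\qquad (1-\beta)\sum_{t}\beta^{t-1}c_t\quad(\beta\uparrow1)\tag{1.1}$$

has lower limit 0 and upper limit 1. To see this, take $n=(k+1)!-1$ and $1-\beta=1/(k!\sqrt k)$.

**2. Dynamic programming model.** A *partially observed model* consists of the following objects:

(i) SB-spaces $S$, $Y$ and $A$ of states, signals and actions;

(ii) a transition probability $\kappa$ from $S$ to $Y$, the observation channel;

(iii) a transition probability $q$ from $S\times A$ to $S$, the law of motion;

(iv) a Borel reward $r\colon S\times A\to[0,1]$.

The first state $s_1$ has a given law $p$. At stage $t$ the controller sees a signal $y_t$ drawn from $\kappa(\cdot\,|s_t)$ and takes an action $a_t$. The reward, which is not reported to the controller, is $r_t:=r(s_t,a_t)$. The next state is drawn from $q(\cdot\,|s_t,a_t)$. Complete observation and absence of observation are special cases.

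A *policy* $\pi$ is a sequence of Borel maps $a_t=\pi_t(\omega,y_1,\dots,y_t)$, where $\omega$ is an independent uniform variable. By (K1), this covers every controller that keeps a randomly updated record in an SB-space. A policy is *deterministic* if it does not depend on $\omega$. We then write $\pi(h)$ for its action after the sequence of signals $h$.

Put $\rho_n:=(r_1+\dots+r_n)/n$. For $n\in N$ and $0<\beta<1$ define

$$v_n(p):=\sup_\pi E^\pi_p\rho_n,\qquad v_\beta(p):=\sup_\pi E_p^\pi(1-\beta)\sum_t\beta^{t-1}r_t,$$

$$w(p):=\sup_\pi E^\pi_p\liminf_n\rho_n .$$

By Fubini's theorem in $\omega$, all three suprema may be restricted to deterministic policies. The model is *regular at $p$* if

$$\lim_n v_n(p)=\lim_{\beta\uparrow1}v_\beta(p)=w(p).$$

LEMMA 2.1. *If $w(p)\geqslant\limsup_n v_n(p)$, then the model is regular at $p$. In that case, for every $\varepsilon>0$, one deterministic policy is ε-optimal at $p$ for the criterion defining $w$, for all sufficiently large $n$, and for all $\beta$ sufficiently close to* 1.

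Proof. We have

$$(1-\beta)\sum_t\beta^{t-1}r_t=\sum_n(1-\beta)^2n\beta^{n-1}\rho_n .$$

The weights on the right sum to 1, and each tends to 0 as $\beta\uparrow1$. Thus $\limsup v_\beta(p)\leqslant\limsup v_n(p)\leqslant w(p)$.

Choose a deterministic $\pi$ with $E^\pi_p\liminf\rho_n>w(p)-\varepsilon/2$. By Fatou's lemma and the same identity, its expected $n$-stage and discounted rewards have lower limits greater than $w(p)-\varepsilon/2$. Both assertions follow. ∎

We consider two assumptions, to be used separately.

B1. For every $\gamma>0$ there is a finite set $\Lambda\subset P(S)$ such that

$$\limsup_n\ \sup_\pi\ \frac1n\sum_{t=1}^nE^\pi_p\operatorname{dist}\big(q(\cdot\,|s_t,a_t),\Lambda\big)<\gamma .$$

B2. There is $\alpha\in(0,1]$ such that $\|q(\cdot\,|s,a)-q(\cdot\,|s',a)\|\leqslant1-\alpha$ for all $s,s'\in S$ and $a\in A$.

Assumption B1 refers to a given $p$. It holds for every $p$ if the set of all transition laws is totally bounded in total variation. Assumption B2 is the condition of Dobrushin [4].

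**3. Merging theorem.** In this section we show that, under B2, a controller starting from any distribution can imitate a policy designed for another one. The two filters need not approach each other. Instead, the controller discards its record whenever that record is too improbable in the process being imitated.

THEOREM 3.1. *Assume* B2, *and let $\varepsilon>0$. There are constants $T$ and $C$, depending only on $\alpha$ and $\varepsilon$, with the following property. For all $p,p'\in P(S)$ and every deterministic policy $\pi$, there is a policy $\pi'$ such that*

$$P^{\pi'}_{p'}(B)\leqslant C\,P^\pi_p(B)+\varepsilon\tag{3.1}$$

*for every event $B$ determined by $(s_t,a_t)_{t>T}$.*

Proof. At stage $t$ the policy $\pi'$ forms a record $h\in Y^t$ and takes the action $\pi(h)$. Let $\nu_t$ be the law of $(y_1,\dots,y_{t-1},s_t)$ under $p,\pi$. Let $\mu_t$ be the joint law, under $p',\pi'$, of the record from stage $t-1$ and the state $s_t$.

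Put $\gamma:=\alpha\varepsilon/2$, and choose $T$ with $(1-\alpha)^T\leqslant\varepsilon/2$. Define

$$C_1=e_1:=1,\qquad C_{t+1}:=C_t+C_t/\gamma+1,\qquad e_{t+1}:=(1-\alpha)(e_t+\gamma).$$

We construct the first $T$ records so that, for $t\leqslant T+1$,

$$\mu_t(B)\leqslant C_t\nu_t(B)+e_t\quad\text{for all Borel }B.\tag{3.2}$$

This is trivial for $t=1$. Suppose that it holds for some $t\leqslant T$.

Adjoin the signal $y_t$ to both laws. This gives measures $\hat\mu,\hat\nu$ on $Y^t\times S$, with marginals $\bar\mu,\bar\nu$ on $Y^t$. Put $D:=C_t/\gamma$. By the Hahn decomposition there is a Borel set $W\subset Y^t$ such that $\bar\mu\geqslant D\bar\nu$ on $W$ and $\bar\mu\leqslant D\bar\nu$ on its complement. In particular, $\bar\nu(W)\leqslant1/D$.

The controller appends $y_t$ to its record. If the result lies outside $W$, it is kept. Otherwise the whole record is replaced by an independent sample from $\bar\nu$. Let $\mu'$ be the joint law of the new record and $s_t$. Its marginal on $Y^t$ is at most $(D+1)\bar\nu$.

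Let $G$ be the restriction of $\hat\mu\wedge C_t\hat\nu$ to $(Y^t\setminus W)\times S$. Then $G\leqslant\mu'$ and $G\leqslant C_t\hat\nu$. By (K3), the mass of $G$ is at least

$$1-e_t-C_t\bar\nu(W)\geqslant1-e_t-\gamma.$$

So $V:=\mu'-G$ is a non-negative measure of mass at most $e_t+\gamma$, and its marginal satisfies $\bar V\leqslant(D+1)\bar\nu$.

Let $Q$ be the transition probability that keeps $h$ and moves $s$ according to $q(\cdot\,|s,\pi(h))$. Then

$$\nu_{t+1}=\hat\nu Q,\qquad \mu_{t+1}=GQ+VQ,\qquad GQ\leqslant C_t\nu_{t+1}.$$

Given $h$, the conditional laws of the new state under $VQ$ and under $\nu_{t+1}$ are both mixtures of the measures $q(\cdot\,|s,\pi(h))$, $s\in S$. By B2 they differ by at most $1-\alpha$. Writing $B_h$ for the $h$-section of $B$, we obtain

$$VQ(B)\leqslant\int\big(\nu_{t+1}(B_h\,|\,h)+1-\alpha\big)\,\bar V(dh)\leqslant(D+1)\nu_{t+1}(B)+e_{t+1}.$$

This proves (3.2) for $t+1$.

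Finally, $e_{T+1}\leqslant(1-\alpha)^T+\gamma/\alpha\leqslant\varepsilon$. After stage $T$ the controller appends every signal to its record. From then on the two processes have the same transition probabilities, so (K3) gives (3.1) with $C=C_{T+1}$. ∎

**4. Existence of the limit and of ε-optimal policies.** In this section we prove that each of B1 and B2 implies regularity.

THEOREM 4.1 (cf. [8], [9], [11]). *If* B1 *holds for $p$, then the model is regular at $p$.*

Proof. Put $g:=\limsup v_n(p)$. Choose deterministic policies $\pi^j$ and horizons $n_j\to\infty$ with $E^{\pi^j}_p\rho_{n_j}\to g$. We shall use each $\pi^j$, along a subsequence, for one stage, supplying it with a fictitious past.

Run $\pi^j$ from $p$, set $r_t:=0$ for $t\leqslant0$, and put

$$h_t:=(y_1,\dots,y_{t-1}),\qquad x_t:=(s_t;r_{t-1},r_{t-2},\dots)\in S\times[0,1]^N .$$

We regard $h_t$ as an element of the disjoint union of the powers of $Y$, so it determines $t$. Let $b^j(h)$ be the conditional law of $x_t$ given $h_t=h$.

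Let $\tau$ be independent and uniform on $\{1,\dots,n_j\}$. Denote the law of $(h_\tau,x_\tau)$ by $m_j$ and that of $(h_{\tau+1},x_{\tau+1})$ by $m_j^+$. Under both laws, $x$ has conditional distribution $b^j(h)$, and

$$\|m_j-m_j^+\|\leqslant1/n_j.\tag{4.1}$$

For $k\in N$ define

$$\Pi_k(s;u_1,u_2,\dots):=(s;\lfloor2^ku_1\rfloor,\dots,\lfloor2^ku_k\rfloor)\in S\times D_k,$$

where $D_k:=\{0,\dots,2^k\}^k$, and put $b^j_k(h):=\Pi_kb^j(h)$. Fix $\varepsilon>0$ and let $\varepsilon_k:=2^{-k}\varepsilon$.

*Step 1. Finite approximation.* We claim that for each $k$ there is a finite set $\Lambda_k\subset P(S\times D_k)$ with

$$\limsup_j\int\operatorname{dist}\big(b^j_k(h),\Lambda_k\big)\,dm_j^+<\varepsilon_k.\tag{4.2}$$

Take $\Lambda$ from B1 with $\gamma=\varepsilon_k/2$. Given all states and signals up to stage $t$, the law of $\Pi_kx_{t+1}$ is $q(\cdot\,|s_t,a_t)\otimes\delta_e$, where $e\in D_k$ is determined by these data. The measure $b^j_k(h_{t+1})$ is the conditional expectation of this law given $h_{t+1}$.

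In that conditional expectation, replace $q(\cdot\,|s_t,a_t)$ by its first nearest point in $\Lambda$. The result lies in the convex hull $\Delta$ of the finite set $\{\nu\otimes\delta_e:\nu\in\Lambda,\ e\in D_k\}$. Its distance from $b^j_k(h_{t+1})$ is at most

$$E\big[\operatorname{dist}(q(\cdot\,|s_t,a_t),\Lambda)\,\big|\,h_{t+1}\big].$$

The set $\Delta$ is compact in total variation. Averaging over $t\leqslant n_j$, we see that a finite $\varepsilon_k/2$-net of $\Delta$ satisfies (4.2).

*Step 2. Matching of records.* Let $\lambda^j_k(h)$ be the first point of $\Lambda_k$ nearest to $b^j_k(h)$. By a diagonal argument we may assume that, for each $k$, the law of $\lambda^j_k$ under $m^+_j$ converges as $j\to\infty$. Passing to a further subsequence and renumbering, we may assume that for every $k$:

(a) $n_k\geqslant k/\varepsilon_k$;

(b) the integral in (4.2) is at most $\varepsilon_k$ for all $j\geqslant k$;

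(c) the laws of $\lambda^j_k$ under $m_j^+$, $j\geqslant k$, are within $\varepsilon_k$ of one another.

By (4.1), replacing $m^+_{k+1}$ by $m_{k+1}$ worsens the bounds in (b) and (c) by at most $\varepsilon_k$. By (K2), we can couple a record $h$ distributed as under $m_k^+$ with a record $h'$ distributed as under $m_{k+1}$ so that

$$\Pr\big(\lambda^k_k(h)\ne\lambda_k^{k+1}(h')\big)\leqslant2\varepsilon_k .$$

The triangle inequality gives

$$E\,\|b^k_k(h)-b_k^{k+1}(h')\|\leqslant\varepsilon_k+2\varepsilon_k+2\varepsilon_k=5\varepsilon_k.\tag{4.3}$$

Let $R_k(\cdot\,|h)$ be the conditional law of $h'$ given $h$ in this coupling.

*Step 3. The policy.* The controller draws $\tau$ uniformly from $\{1,\dots,n_1\}$, follows $\pi^1$ for $\tau-1$ stages, and sets $H_1:=h_\tau$. At stage $\tau+k-1$ it sees a signal $y$, forms $H_k^+:=(H_k,y)$, and takes the action $\pi^k(H_k^+)$. It then draws $H_{k+1}$ from $R_k(\cdot\,|H_k^+)$. Call this policy $\sigma$.

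To evaluate $\sigma$ we use an auxiliary process $(H_k,X_k)$, where $X_k=(S_k;U_k)$. It starts from $(h_\tau,x_\tau)$, which has law $m_1$, and evolves as follows.

1. Draw $y$ from $\kappa(\cdot\,|S_k)$. Put $H_k^+:=(H_k,y)$, $a:=\pi^k(H_k^+)$ and $Z_k:=r(S_k,a)$.
2. Draw $S_k^+$ from $q(\cdot\,|S_k,a)$, and put $X_k^+:=(S_k^+;Z_k,U_k)$.
3. Draw $H_{k+1}$ from $R_k(\cdot\,|H_k^+)$.
4. Take the coupling (K2) of $b^k(H_k^+)$ and $b^{k+1}(H_{k+1})$ for the map $\Pi_k$. Draw $X_{k+1}$ from the conditional law of its second component, given that the first equals $X_k^+$.

Suppose that $(H_k,X_k)$ has law $m_k$. Then $(H_k^+,X_k^+)$ has law $m_k^+$. The third draw depends on $H_k^+$ only, so $X_k^+$ has conditional law $b^k(H_k^+)$ given $(H_k^+,H_{k+1})$. Hence $(H_{k+1},X_{k+1})$ has law $m_{k+1}$, and by induction this holds for every $k$. By (4.3), the events

$$\Omega_k:=\{\Pi_kX_{k+1}\ne\Pi_kX_k^+\}$$

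satisfy $\Pr(\Omega_k)\leqslant5\varepsilon_k$.

As regards states, signals and records, the auxiliary process differs from the process governed by $\sigma$ only in that $S_k^+$ is replaced by $S_{k+1}$. We realize the true process on the same probability space. It uses the auxiliary draws until the first $k$ with $S_{k+1}\ne S_k^+$, and then continues from $S_k^+$ with independent draws. Outside $\bigcup_k\Omega_k$, its rewards from stage $\tau$ on are $Z_1,Z_2,\dots$ Therefore

$$E^\sigma_p\liminf_n\rho_n\geqslant E\liminf_n\frac1n\sum_{i\leqslant n}Z_i-5\varepsilon.\tag{4.4}$$

*Step 4. Stationarity.* For $k\geqslant i$, let $Z_{i,k}$ be coordinate $k+1-i$ of $U_{k+1}$, and put $Z_{i,i-1}:=Z_i$. Thus $Z_{i,k}$ is the stored version of the $i$-th reward after the $k$-th replacement. Outside $\Omega_k$,

$$|Z_{i,k}-Z_{i,k-1}|\leqslant2^{-k}\quad\text{for all }i\leqslant k.$$

Almost surely only finitely many $\Omega_k$ occur. So the limits $\tilde Z_i:=\lim_kZ_{i,k}$ exist, and $\tilde Z_i-Z_i\to0$, almost surely.

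Fix $l$, and let $k>l$. The vector $(Z_{1,k},\dots,Z_{l,k})$ has the law of $(r_{\tau-k},\dots,r_{\tau-k+l-1})$ under $\pi^{k+1}$, with $\tau$ uniform on $\{1,\dots,n_{k+1}\}$. The law of $(Z_{2,k},\dots,Z_{l+1,k})$ is obtained by replacing $\tau$ with $\tau+1$. These laws differ by at most $1/n_{k+1}$. Letting $k\to\infty$, we conclude that the sequence $(\tilde Z_i)$ is stationary.

Furthermore,

$$\big|EZ_{1,k}-E^{\pi^{k+1}}_p\rho_{n_{k+1}}\big|\leqslant k/n_{k+1}\to0,$$

so $E\tilde Z_1=g$. By Birkhoff's theorem, the averages of the $\tilde Z_i$ converge almost surely to a variable with mean $g$. The same is then true of the $Z_i$.

Now (4.4) gives $w(p)\geqslant g-5\varepsilon$. Since $\varepsilon$ is arbitrary, Lemma 2.1 applies. ∎

Under B2 the conclusion is stronger. Call a policy *periodic* if it repeats one finite-stage policy, discarding all signals at the end of each period.

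THEOREM 4.2. *If* B2 *holds, then the model is regular at every $p$, and $v_n(p)$ converges uniformly in $p$ to a constant $g$. For every $\varepsilon>0$ there is a deterministic periodic policy under which $\liminf\rho_n\geqslant g-\varepsilon$ almost surely, for every $p$.*

Proof. Put $M_n:=\sup_pv_n(p)$. Under any policy, condition on $\omega$, on the states and signals up to stage $t$, and on $s_{t+1}$. What follows is governed by a deterministic policy from a fixed state. Hence the average of the next $L$ rewards has conditional mean at most $M_L$. In particular, $nM_n$ is subadditive, and $M_n\to g:=\inf_nM_n$.

Divide the first $n$ stages into $\lfloor n/L\rfloor$ blocks of length $L$ and a remainder. The block averages, minus their conditional means, are martingale differences bounded by 1. Thus, for all $p$, $\pi$ and $n\geqslant L$,

$$E^\pi_p(\rho_n-M_L)^+\leqslant\lfloor n/L\rfloor^{-1/2}+L/n .$$

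It follows that $E^\pi_p(\rho_n-g)^+\to0$ uniformly in $p$ and $\pi$. Choose $p_n$ and deterministic $\pi^n$ with $E^{\pi^n}_{p_n}\rho_n\geqslant g-1/n$. Then

$$\zeta_n:=E^{\pi^n}_{p_n}(g-\rho_n)^+\leqslant E^{\pi^n}_{p_n}(\rho_n-g)^++1/n\to0 .$$

Fix $\varepsilon>0$. Apply Theorem 3.1 to $p_n$, $\pi^n$ and an arbitrary $p'$, and use (K3) for the function $\big(g-n^{-1}\sum_{T<t\leqslant n}r_t\big)^+$. This gives

$$v_n(p')\geqslant g-C(\zeta_n+T/n)-\varepsilon .$$

The constants $C$ and $T$ do not depend on $n$ or $p'$. Since $v_n\leqslant M_n$ and $\varepsilon$ is arbitrary, $v_n\to g$ uniformly.

Now fix an action $a_0$ and an integer $m$ with $(1-\alpha)^m\leqslant\varepsilon$. Let $p^*$ be the law reached from some fixed state by using $a_0$ for $m$ stages. By B2, the law reached in this way from any other state is within $\varepsilon$ of $p^*$. Choose $n\geqslant m/\varepsilon$ and a deterministic $\pi$ with $E^\pi_{p^*}\rho_n\geqslant g-\varepsilon$.

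Consider the policy which, in each period, uses $a_0$ for $m$ stages and then follows $\pi$ afresh for $n$ stages. Given the past and the first state of a period, the average reward of that period has mean at least $g-3\varepsilon$. By the strong law for bounded martingale differences, $\liminf_t\rho_t\geqslant g-3\varepsilon$ almost surely. As $\varepsilon$ is arbitrary, this proves the last assertion and gives $w(p)\geqslant g$. Lemma 2.1 completes the proof. ∎

The search for one policy that serves all discount factors near 1 goes back to Blackwell [1]. If the sets of states and signals are finite, an action-dependent signal can be made part of the state, and B1 is automatic. So Theorem 4.1 contains the existence theorem of [9] and its pathwise form for finite models in [11].

Renault [8] proved the existence of the uniform value for precompact non-expansive problems, and for partially observed problems with finitely many states. When all transition laws lie in one totally bounded set, our assertions about expected rewards are close to his. The use of a stationary limit and Birkhoff's theorem follows Venel and Ziliotto [11], who work with compact Lipschitz models and with finite hidden state spaces. Our proof constructs no limiting policy or filter. Only the rewards become stationary, and for this reason no continuity is needed.

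For general state spaces, average-reward results under partial observation are given by Runggaldier and Stettner [10], Borkar [2], and Demirci, Kara and Yüksel [3]. They use continuity together with mixing, coupling or contraction conditions, and they obtain an optimality equation, which we do not. Theorem 4.1 needs no ergodicity, and its limit may depend on $p$. In Theorem 4.2 the channel is arbitrary.

**5. Additive noise on Euclidean spaces.** Let $\eta\in P(R^d)$, and let $\eta_x$ denote its translate by $x$. An *additive model with noise $\eta$* is a partially observed model with $S=R^d$ and

$$q(\cdot\,|s,a)=\eta_{F(s,a)},$$

where the *drift* $F\colon R^d\times A\to R^d$ is Borel. Write $\eta=f\,dx+\eta^{\rm s}$ for the Lebesgue decomposition of $\eta$, and put

$$O(z):=\int\min\{f(x),f(x-z)\}\,dx,\qquad z\in R^d .$$

THEOREM 5.1. *The following conditions are equivalent:*

(i) *$\eta^{\rm s}=0$, or $O(z)>0$ for every $z\in R^d$;*

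(ii) *every additive model with noise $\eta$ and bounded drift is regular at every $p$;*

(iii) *in every additive model with noise $\eta$, bounded drift, $A=N$ and no observations, $v_\beta(p)$ converges as $\beta\uparrow1$ for every $p$;*

(iv) *in every model described in* (iii), *$v_n(p)$ converges for every $p$.*

Proof. Assume (i), and let $|F|\leqslant K$. Translation is continuous in $L^1(R^d)$. If $\eta^{\rm s}=0$, then $\{\eta_x:|x|\leqslant K\}$ is compact in total variation, and B1 holds. In the other case $O$ is continuous and positive. Since $\|\eta_x-\eta_{x'}\|\leqslant1-O(x'-x)$, assumption B2 holds with $\alpha:=\min_{|z|\leqslant2K}O(z)$. Theorems 4.1 and 4.2 give (ii), and (ii) implies (iii) and (iv).

Suppose that (i) fails. Then $\theta:=\eta^{\rm s}(R^d)>0$, and $O(z)=0$ for some $z$. We construct a model violating both (iii) and (iv). In it, the singular part of the noise checks that the controller uses its actions in consecutive order.

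Let $J:=\{f>0\}$, and let $L$ be a Lebesgue-null Borel set carrying $\eta^{\rm s}$. Put $\varepsilon_n:=2^{-n}\theta/8$. The function $x\mapsto\int_Jf(u-x)\,du$ is continuous. It equals $1-\theta$ at $0$ and vanishes at $z$. By Fubini's theorem, $\eta(L+x)=0$ for almost all $x$.

We can therefore choose, one after another, points $x_1,z_1,x_2,z_2,\dots$ with $|x_n|\leqslant1$ and $|z_n-z|\leqslant1$ such that

$$\int_Jf(u-x_n)\,du\geqslant1-\theta-\varepsilon_n,\qquad\int_Jf(u-z_n)\,du\leqslant\varepsilon_n,$$

and such that $\eta_x(L+x')=0$ whenever $x$ and $x'$ are different terms of this list. Let $L^*$ be the union of the sets $L+x$ over the list, and put

$$B_n:=(J\setminus L^*)\cup(L+x_n).$$

The set $L^*$ is Lebesgue-null, and it carries the singular part of $\eta_x$ for each $x$ in the list. Consequently,

$$\eta_{x_n}(B_n)\geqslant1-\varepsilon_n,\qquad\eta_{x_l}(B_n)\leqslant1-\theta\ \ (l\ne n),\qquad\eta_{z_l}(B_n)\leqslant\varepsilon_l\ \ (\text{all }l,n).\tag{5.1}$$

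Define

$$F(s,n):=\begin{cases}x_{n+1},&s\in B_n,\\ z_{n+1},&s\notin B_n,\end{cases}\qquad r(s,n):=c_n1_{B_n}(s),\qquad p:=\eta_{x_1}.$$

With no observations, a deterministic policy is a sequence $a_1,a_2,\dots$ Put $u_t:=\Pr(s_t\in B_{a_t})$, $a_0:=0$ and $u_0:=1$. Then $Er_t=c_{a_t}u_t$, and with $l:=a_{t-1}+1$ we have

$$u_t=u_{t-1}\,\eta_{x_l}(B_{a_t})+(1-u_{t-1})\,\eta_{z_l}(B_{a_t}).$$

Call $t$ a *jump* if $a_t\ne l$. By (5.1), $u_t\leqslant1-\theta+\varepsilon_1$ at a jump, and $|u_t-u_{t-1}|\leqslant\varepsilon_{a_t}$ at any other stage.

For the sequence $a_t=t$ we obtain $u_t\geqslant1-\sum_n\varepsilon_n$, so

$$Er_t\geqslant(1-\theta/8)\,c_t.\tag{5.2}$$

Now take an arbitrary sequence and a stage $t$. If no jump has occurred up to $t$, then $a_t=t$ and $Er_t\leqslant c_t$. Otherwise the actions since the last jump are distinct, and

$$u_t\leqslant1-\theta+\varepsilon_1+\sum_n\varepsilon_n\leqslant1-\tfrac34\theta.$$

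In both cases,

$$Er_t\leqslant1-\tfrac34\theta\,(1-c_t).\tag{5.3}$$

By (1.1), (5.2) and (5.3), each of $v_n(p)$ and $v_\beta(p)$ has upper limit at least $1-\theta/8$ and lower limit at most $1-3\theta/4$. ∎

If $\eta$ has compact support, then $O(z)=0$ for large $|z|$. This gives

COROLLARY 5.1. *Let $\eta$ have compact support. All additive models with noise $\eta$ and bounded drift are regular at every $p$ if and only if $\eta$ is absolutely continuous.*

For instance, uniform noise on a cube satisfies (i), but its mixture with an atom of any positive weight does not. A proper mixture of a non-degenerate Gaussian law with an atom satisfies (i). The counterexample above uses infinitely many actions and a drift that is only Borel. We make no claim of necessity for finite action sets or continuous drifts.

When the noise has a density, boundedness of the drift can be replaced by stability.

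THEOREM 5.2. *An additive model with absolutely continuous noise is regular at $p$ whenever*

$$\lim_{K\to\infty}\ \limsup_n\ \sup_\pi\ \frac1n\sum_{t=1}^nP^\pi_p(|s_t|>K)=0.\tag{5.4}$$

*In particular, this holds if $|F(s,a)|\leqslant\lambda|s|+c$ with $0\leqslant\lambda<1$, and $\eta$ and $p$ have finite first moments.*

Proof. We have $|F(s_t,a_t)|\leqslant|s_{t+1}|+|\xi_t|$, where $\xi_t$ has law $\eta$. Let $\Lambda$ be a finite $\gamma/2$-net of the compact set $\{\eta_x:|x|\leqslant2K\}$. Then

$$E^\pi_p\operatorname{dist}\big(q(\cdot\,|s_t,a_t),\Lambda\big)\leqslant\gamma/2+P^\pi_p(|s_{t+1}|>K)+\eta(\{|x|>K\}).$$

For large $K$, (5.4) gives B1, and Theorem 4.1 applies. Under the last hypothesis, $E^\pi_p|s_t|$ is bounded uniformly in $t$ and $\pi$, which implies (5.4). ∎

**6. Appendix.** The model of [7] assumes that $\int u\,dq(\cdot\,|s,a)$ is continuous in $a$ for every bounded Borel $u$. The Appendix of [7] derives this from continuity of densities, by Scheffé's theorem. For regularity, the two conditions behave differently.

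Let $S$ and $A$ be compact. Suppose that $q$ has a density, with respect to a σ-finite measure, which is continuous in $(s,a)$ for each next state. By Scheffé's theorem, $q$ is continuous in total variation, so its range is compact. By Theorem 4.1, *the model is regular at every $p$, for every channel and every Borel reward with values in $[0,1]$*.

THEOREM 6.1. *There is a model with compact Euclidean state and action spaces, a continuous reward, and transition densities bounded by* 4 *with respect to a fixed probability measure, such that $\int u\,dq(\cdot\,|s,a)$ is jointly continuous in $(s,a)$ for every bounded Borel $u$, but neither $v_n(p)$ nor $v_\beta(p)$ converges for some $p$.*

Proof. Let $I:=\{-1,1\}$, and put

$$S:=I\times I^N\times I^N,\qquad A:=(N\cup\{\infty\})\times I.$$

Both spaces are homeomorphic to compact subsets of the line. Write $s=(e,x,y)$ and $a=(n,i)$. The signal is $y$, and the reward is $(1+ie)/2$.

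Let $\lambda$ be the uniform product measure on $S$. For $n=\infty$ the next state has law $\lambda$. For finite $n$ its density with respect to $\lambda$ is

$$\big(1+x(n)\,x'(n+1)\big)\big(1+c_n\,x(n)\,e'\,y'(n)\big).$$

In words, $x'(n+1)=x(n)$, and $e'=x(n)y'(n)$ if $c_n=1$. All other coordinates are fresh fair signs.

For finite $n$, the integral of a bounded Borel $u$ is continuous in $s$. It differs from $\int u\,d\lambda$ by at most the sum of the absolute values of the Fourier coefficients of $u$ at the characters

$$x'(n+1),\qquad e'y'(n),\qquad e'x'(n+1)y'(n).$$

These coefficients tend to 0 by Bessel's inequality. This proves joint continuity.

Let $p$ be $\lambda$ conditioned on $x(1)=1$. Fix a deterministic policy and condition on all signals, so that the actions $(n_t,i_t)$ are constants. Let $n_t$ be finite. If $n_1=1,\dots,n_t=t$, then $x_t(n_t)=1$. Otherwise $x_t(n_t)$ is a fresh sign or a copy of one, and it has conditional mean 0. If $n_t=\infty$ or $c_{n_t}=0$, then $e_{t+1}$ itself is fresh. Hence

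$$Er_{t+1}\leqslant(1+c_t)/2.$$

Equality holds for all $t$ under the policy $n_t=t$, $i_{t+1}=y_{t+1}(t)$. By (1.1), both $v_n(p)$ and $v_\beta(p)$ have lower limit $1/2$ and upper limit 1. ∎

**References**

[1] D. Blackwell, *Discrete dynamic programming*, Ann. Math. Statist. 33 (1962), p. 719-726.

[2] V. S. Borkar, *Dynamic programming for ergodic control with partial observations*, Stochastic Process. Appl. 103 (2003), p. 293-310.

[3] Y. E. Demirci, A. D. Kara and S. Yüksel, *Average cost optimality of partially observed MDPs: contraction of nonlinear filters and existence of optimal solutions and approximations*, SIAM J. Control Optim. 62 (2024).

[4] R. L. Dobrushin, *Central limit theorem for nonstationary Markov chains. I*, Theory Probab. Appl. 1 (1956), p. 65-80.

[5] O. Kallenberg, *Foundations of modern probability*, 3rd ed., Springer, Cham 2021.

[6] E. Lehrer and S. Sorin, *A uniform Tauberian theorem in dynamic programming*, Math. Oper. Res. 17 (1992), p. 303-307.

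[7] A. Nowak, *Discounted dynamic programming on Euclidean spaces*, Zastos. Mat. 16, no. 3 (1979).

[8] J. Renault, *Uniform value in dynamic programming*, J. Eur. Math. Soc. 13 (2011), p. 309-330.

[9] D. Rosenberg, E. Solan and N. Vieille, *Blackwell optimality in Markov decision processes with partial observation*, Ann. Statist. 30 (2002), p. 1178-1193.

[10] W. J. Runggaldier and Ł. Stettner, *Approximations of discrete time partially observed control problems*, Giardini, Pisa 1994.

[11] X. Venel and B. Ziliotto, *Strong uniform value in gambling houses and partially observable Markov decision processes*, SIAM J. Control Optim. 54 (2016), p. 1983-2008.

**SUMMARY**

We study dynamic programming with bounded Borel rewards and a hidden state, observed through a channel that does not depend on the actions. The normalized discounted and $n$-stage optimal rewards, whose limits are compared in [6], need not converge in general. For systems in $R^d$ with bounded Borel drift and additive noise, we characterize the noise laws for which these rewards always have a common limit that deterministic policies secure up to ε. Sufficiency follows from two theorems on standard Borel spaces, one under tightness of the transition laws in total variation and one under Dobrushin's condition.
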